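# THE SINKHORN-KNOPP ALGORITHM: A SHORT PROOF OF THE RATE OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knight's theorem concerns the Sinkhorn-Knopp scaling vectors of a fully indecomposable nonnegative square matrix. In a suitable norm, their error eventually contracts at every step by a factor of at most $\sigma_2^2$, where $\sigma_2$ is the second singular value of the doubly stochastic limit. We give a short, self-contained proof in which an exact identity for the error replaces the Jacobian analysis. The norm is explicit, and the factor is $\sigma_2^2$ itself rather than $\sigma_2^2+\epsilon$. A $2\times2$ example shows that the inequality can fail in the Euclidean norm.

**Key words.** Matrix balancing, Sinkhorn-Knopp algorithm, doubly stochastic matrix, rate of convergence.

**AMS subject classifications.** 15B48, 15B51, 65F35.

## 1. Introduction.

Normalising the columns and rows of a fully indecomposable nonnegative matrix in turn drives it to a doubly stochastic matrix $P$. Knight [6, Theorem 4.5] found the rate of this process: in a suitable norm, each sufficiently late step multiplies the error in the scaling vectors by at most $\sigma_2(P)^2$.

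A proof by linearisation has two obstacles to overcome. The fixed points are not isolated, so the linearised map is not a contraction. Also, the constant $\sigma_2^2$ leaves no room for a remainder term. We deal with both by means of the identity
$$(t-1)+\left(\frac1t-1\right)=\frac{(t-1)^2}{t}.$$
It shows that the remainder is nonnegative, and that along the iteration it equals a *linear* function of the error. The sign lets us control the direction that is not contracted, and the linearity lets us build the remainder into the norm.

In §2 we fix notation and discuss earlier work. Two classical facts are reproved in §3, so that the argument depends on no result from the scaling literature. The theorem is proved in §4, and §5 shows why a choice of norm is needed.

## 2. The Sinkhorn-Knopp algorithm.

Throughout, $A$ is a nonnegative $n\times n$ matrix with $n\ge2$, $e$ is the vector of ones, and $\mathcal D(x)=\operatorname{diag}(x)$. Quotients, powers and inequalities of vectors are entrywise. A pair of positive vectors $(r,c)$ *balances* $A$ if $\mathcal D(r)A\mathcal D(c)$ is doubly stochastic, that is, if $c=1/(A^Tr)$ and $r=1/(Ac)$. The Sinkhorn-Knopp (SK) algorithm is
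$$c_{k+1}=1/(A^Tr_k),\qquad r_{k+1}=1/(Ac_{k+1}).\tag{2.1}$$
The usual start is $r_0=e$, but we allow any $r_0>0$.

The matrix $A$ is *fully indecomposable* if it has no zero submatrix of size $(n-j)\times j$ with $0<j<n$. Equivalently, if $I(J)$ denotes the set of rows having a nonzero entry in a set of columns $J$, then
$$|I(J)|>|J|\qquad\text{whenever }0<|J|<n.\tag{2.2}$$
Such a matrix has no zero row or column, so (2.1) is well defined.

That such a matrix can be balanced is due to Brualdi, Parter and Schneider [2] and to Sinkhorn and Knopp [8], who also proved convergence of the algorithm. Franklin and Lorenz [4] bounded the rate for positive matrices, and Soules [9] proved linear convergence for matrices with total support.

Knight [6] takes convergence from [8] and the spectral gap from Perron-Frobenius theory. He computes the Jacobian of a symmetric iteration, applies Wielandt deflation, chooses a norm adapted to the deflated matrix, and passes to general matrices by a symmetric embedding. His Theorem 4.5 does not name its norm, which is chosen in the proof of his Lemma 4.3. That lemma bounds the distance to a subspace up to a lower order term, whereas the theorem bounds the distance to the limit with no such term. We prove the latter statement.

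Later analyses of the local rate include that of Thibault et al. [10], by linearisation, and that of Aristodemo and Gemignani [1], through a perturbed power method. Qu et al. [7] use an orthogonality property to obtain the asymptotic rate for general row and column sums. He [5] assumes a balancing with $\sigma_2<1$ and shows that a potential contracts globally, by the larger factor $(1+\sigma_2^4)/2$.

We borrow three ideas. Balancing by minimising a rational function follows Djoković [3]. Merging the two sequences in (2.1) into one follows [6, §3]. The comparison of harmonic and arithmetic means in (4.2) is used in [5]. We have not found elsewhere the argument based on (4.5), or the norm it leads to.

## 3. Balancing fully indecomposable matrices.

LEMMA 3.1. *If $A$ is fully indecomposable, then some pair $(r,c)$ balances $A$.*

*Proof.* For $y>0$ let $F(y)=\prod_i(Ay)_i/\prod_jy_j$, and let $a$ be the least positive entry of $A$. List the entries of $y$ as $y_{(1)}\ge\dots\ge y_{(n)}$. The largest entry of $Ay$ is at least $ay_{(1)}$. By (2.2), the $(j+1)$st largest is at least $ay_{(j)}$ for $1\le j<n$. Hence
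$$F(y)\ge a^n\,y_{(1)}/y_{(n)}.$$
Since $F$ is continuous and invariant under positive scalar multiples, it therefore attains its minimum at some $c>0$. The gradient of $\log F$ vanishes there, which says that $A^T(1/(Ac))=1/c$. Take $r=1/(Ac)$. □

LEMMA 3.2. *If $P$ is doubly stochastic and fully indecomposable, then its second singular value satisfies $\sigma_2=\|P-ee^T/n\|_2<1$.*

*Proof.* For every $z\in\mathbb R^n$,
$$\|z\|_2^2-\|Pz\|_2^2=\sum_{i,j}p_{ij}\big(z_j-(Pz)_i\big)^2\ge0.$$
Suppose the sum vanishes, and let $J$ be the set of indices at which $z$ is largest. Then the rows in $I(J)$ are supported in $J$. Summing the block $I(J)\times J$ by rows and by columns gives $|I(J)|=|J|$, so $z$ is constant by (2.2). Thus $P$ strictly shortens every nonzero vector orthogonal to $e$. As $Pe=P^Te=e$, the lemma follows. □

## 4. The rate of convergence.

Let $(r,c)$ balance $A$, and put $P=\mathcal D(r)A\mathcal D(c)$, which has the same zero pattern as $A$. Merge the relative iterates into one sequence,
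$$x_{2k}=r_k/r,\qquad x_{2k+1}=c_{k+1}/c.$$
With $P_m=P^T$ for even $m$ and $P_m=P$ for odd $m$, the iteration (2.1) becomes
$$x_{m+1}=1/(P_mx_m).\tag{4.1}$$
We first show that it converges, and that the sums of the entries approach their limit from above.

LEMMA 4.1. *If $A$ is fully indecomposable and $r_0>0$, then $(r_k,c_k)$ converges to a pair $(r_*,c_*)$ that balances $A$. When $x_m$ is formed with this pair, $x_m\to e$ and $e^Tx_m\ge n$ for all $m$.*

*Proof.* Start with any balancing pair, which exists by Lemma 3.1. By (4.1), each entry of $x_{m+2}$ is a weighted harmonic mean of the entries of $P_mx_m$. Such a mean lies between the minimum and the corresponding arithmetic mean, so
$$(\min x_m)\,e\le x_{m+2}\le P_{m+1}P_mx_m.\tag{4.2}$$
In particular $e^Tx_{m+2}\le e^Tx_m$, and the averages $\mu_k=e^Tx_{2k}/n$ decrease to some $\mu\ge\min x_0>0$. By (4.2) and Lemma 3.2,
$$x_{2k+2j}\le(PP^T)^jx_{2k}\longrightarrow\mu_ke\qquad(j\to\infty).$$
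As $k$ is arbitrary, each entry of the sequence $x_{2k}$ has upper limit at most $\mu$. The average of the entries tends to $\mu$, so $x_{2k}\to\mu e$, and then $x_{2k+1}\to e/\mu$.

Thus $(r_k,c_k)$ tends to the balancing pair $(\mu r,c/\mu)$. If we use this pair from the outset, then $x_m\to e$ and $e^Tx_m\ge e^Tx_{m+2}\ge\cdots\to n$. □

THEOREM 4.2. *(Knight) Let $A$ be fully indecomposable and $r_0>0$. The SK iterates converge linearly to positive vectors $r_*$, $c_*$ for which $P=\mathcal D(r_*)A\mathcal D(c_*)$ is doubly stochastic. The second singular value $\sigma=\sigma_2(P)$ is less than one, and there is a $K$ such that*
$$\left\|\begin{bmatrix}r_{k+1}-r_*\\ c_{k+1}-c_*\end{bmatrix}\right\|\le\sigma^2\left\|\begin{bmatrix}r_k-r_*\\ c_k-c_*\end{bmatrix}\right\|\qquad(k\ge K)\tag{4.3}$$
*in the norm*
$$\left\|\begin{bmatrix}u\\ v\end{bmatrix}\right\|=\|v/c_*\|_2+M\,\|u/r_*+P(v/c_*)\|_1,\tag{4.4}$$
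*where $M=3/(\sigma-\sigma^2)$ if $\sigma>0$, and $M=1$ if $\sigma=0$.*

*Proof.* Convergence and $\sigma<1$ are Lemmas 4.1 and 3.2. The seminorm (4.4) vanishes only if $v=0$ and then $u=0$, so it is a norm.

Form $x_m$ with $(r_*,c_*)$, and put
$$d_m=x_m-e,\qquad s_m=\|d_m^2/x_m\|_1.$$
By (4.1), $P_md_m=1/x_{m+1}-e$. This gives the exact identity
$$d_{m+1}+P_md_m=d_{m+1}^2/x_{m+1}.\tag{4.5}$$
Summing its entries, $e^Td_{m+1}+e^Td_m=s_{m+1}$. Both terms on the left are nonnegative by Lemma 4.1, so $|e^Td_m|\le s_{m+1}$. Lemma 3.2 gives $\|P_md_m\|_2\le\sigma\|d_m\|_2+|e^Td_m|$, and the right side of (4.5) has Euclidean norm at most $s_{m+1}$. Therefore
$$\|d_{m+1}\|_2\le\sigma\|d_m\|_2+2s_{m+1}.\tag{4.6}$$

Since $x_m\to e$, we have $s_m=(1+o(1))\|d_m\|_2^2$ as $m\to\infty$. So the last term of (4.6) is $o(1)\|d_{m+1}\|_2$. Moving it to the left and squaring, we obtain
$$s_{m+1}\le(1+o(1))\,\sigma^2s_m.\tag{4.7}$$
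If $\sigma=0$, the error is eventually zero and we are done. Otherwise let $N_m=\|d_m\|_2+Ms_{m+1}$. For large $m$, (4.7) gives $Ms_{m+2}\le(1+M\sigma^2)s_{m+1}$. Adding this to (4.6), and using $3+M\sigma^2=M\sigma$,
$$N_{m+1}\le\sigma\|d_m\|_2+(3+M\sigma^2)s_{m+1}=\sigma N_m.$$
Finally, by (4.5), the norm (4.4) of the $k$th error is
$$\|d_{2k-1}\|_2+M\|d_{2k}+Pd_{2k-1}\|_1=N_{2k-1}.$$
Hence (4.3) is the inequality $N_{2k+1}\le\sigma^2N_{2k-1}$, which holds for large $k$. □

Because all norms on $\mathbb R^{2n}$ are equivalent, the error is $O(\sigma^{2k})$ in each of them.

As in [6], the result extends to any matrix that is, after row and column permutations, a direct sum of fully indecomposable blocks. These are the matrices with total support. The iteration treats the blocks independently, and positive $1\times1$ blocks have no error after the first step. Adding the norms of the blocks gives (4.3) with the largest of their factors $\sigma_2^2$.

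## 5. An example.

We show that (4.3) can fail in the Euclidean norm. Take $r_0=e$ and
$$A=\begin{bmatrix}4&2\\1&2\end{bmatrix},\qquad\text{so that}\qquad P=\frac13\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad\sigma=\frac13.$$
Here $r_*=\rho\,(1,2)^T$ and $c_*=\gamma\,(1,1)^T$ for some $\rho,\gamma>0$. Write $x_m=\alpha_m(1+t_m,\,1-t_m)^T$. Then $t_0=1/3$, $\alpha_m\to1$, and (4.1) reads
$$t_{m+1}=-t_m/3,\qquad\alpha_m\alpha_{m+1}=1/(1-t_{m+1}^2).$$
It follows that $\log\alpha_m=\sum_{j\ge1}(-1)^j\log(1-t_{m+j}^2)=t_m^2/10+O(t_m^4)$, and so
$$d_m=t_m(1,-1)^T+\tfrac1{10}t_m^2\,e+O(|t_m|^3).$$

Let $E_k$ be the Euclidean norm of the $k$th error, and put $t=t_{2k}=3^{-2k-1}$. Since $t_{2k-1}=-3t$,
$$E_k^2=(5\rho^2+18\gamma^2)\,t^2-\tfrac35\rho^2t^3+O(t^4).$$
The next step replaces $t$ by $t/9$, whence
$$E_{k+1}^2-\sigma^4E_k^2=\tfrac35\left(\tfrac1{81}-\tfrac1{729}\right)\rho^2t^3+O(t^4).$$
Thus $E_{k+1}>\sigma^2E_k$ for every large $k$.

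In this example the $k$th error divided by $t_{2k}$ tends to a nonzero vector. The ratio of successive errors therefore tends to $\sigma^2$ in every norm, so the factor in (4.3) cannot be lowered in general.

## 6. Concluding Remarks.

Lemmas 3.1 and 3.2, and the convergence statement of Lemma 4.1, are facts that [6] quotes from the literature. A reader who grants them needs only the comparison of means (4.2) and the proof of Theorem 4.2. These replace the Jacobian, the deflation, the norm derived from a spectral radius, and the separate treatment of symmetric matrices.

The absence of an $\epsilon$ in (4.3) has a simple explanation. For $0<\sigma<1$, each half step contracts the remainder $s_m$ by at most about $\sigma^2$, while only $\sigma$ is required. Once the remainder is part of the norm, this margin absorbs the term $2s_{m+1}$ in (4.6).
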